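# On the Maximum Weighted Residual Extended Kaczmarz Method: A Convergence Bound with a Logarithmic Coupling Factor

Claude

*Autonomous unpublished manuscript*

***Abstract*—The maximum weighted residual extended Kaczmarz (MWREK) method couples a greedy column iteration with a greedy row iteration. In the existing analysis, the column error enters the squared solution error with a coupling factor of order $\|A\|_F^2/\min_i\|a_i\|^2$, which is at least the number of rows. We replace this factor by an absolute constant times its squared logarithm, and we also reduce the contraction factor. The result holds for the unmodified method, with the usual initial guesses, on every matrix of rank at least two without zero rows or columns. The logarithm has the optimal order in the worst case: on some inconsistent systems with $N$ orthonormal columns, the error grows by a factor of order $\log N$ before it decays. This also disproves the logarithm-free estimate previously stated for MWREK, for each fixed value of its parameter.**

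***Index Terms*—row-action, extended method, maximum weighted residual, quadratic variation, least squares.**

## I. Introduction

Row-action methods compute the minimum-norm least-squares solution $x^*=A^\dagger b$ of a system $Ax=b$, with $A\in\mathbb R^{m\times n}$, by a sequence of inexpensive projections. The Kaczmarz iteration [2] requires a consistent system. Popa's extension [3] removes this requirement through a second sequence $z^{(k)}$, which approximates the component $z^*=b-AA^\dagger b$ of $b$ orthogonal to the range $\mathcal R(A)$. In the ordering used by Du [5], one iteration reads

$$
\begin{cases}
z^{(k+1)}=z^{(k)}-\dfrac{A_{j_k}^Tz^{(k)}}{\|A_{j_k}\|^2}A_{j_k},\\[3mm]
x^{(k+1)}=x^{(k)}+\dfrac{b_{i_k}-z_{i_k}^{(k+1)}-a_{i_k}^Tx^{(k)}}{\|a_{i_k}\|^2}a_{i_k},
\end{cases}\tag{1}
$$

where $a_i^T$ is the $i$th row and $A_j$ the $j$th column of $A$. Let $\sigma$ be the smallest nonzero singular value of $A$, and put

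$$
\widehat e^{(k)}=x^{(k)}-x^*,\qquad \widetilde e^{(k)}=z^{(k)}-z^*,\qquad P_k=\|\widetilde e^{(k)}\|/\sigma .
$$

Zouzias and Freris [4] chose both indices at random. With probabilities proportional to the squared norms, the analysis in [5] gives

$$
\mathbb E\|\widehat e^{(k)}\|^2\le\Big(1-\frac{\sigma^2}{\|A\|_F^2}\Big)^k\Big(\|\widehat e^{(0)}\|^2+\frac{k\sigma^2}{\|A\|_F^2}P_0^2\Big).\tag{2}
$$

We call the largest coefficient of $P_0^2$ over all $k$ the *coupling factor* of such an estimate. In (2) it is less than one.

Greedy index selection in extended methods was studied by Petra and Popa [6], Popa [7], Bao et al. [8], Mustafa and Saha [9], and Xiao, Yin and Zheng [10]. The work closest to ours is that of Zhao, Wu and Liu [1], who select both indices by the maximum weighted residual. In [1] and [7], the column error is treated as an arbitrary perturbation of the row step. This leads to a coupling factor of order $\|A\|_F^2/\min_i\|a_i\|^2\ge m$. Theorem 3 of [1] states a bounded coupling factor, but its proof does not establish this; see Section III.

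In this paper we determine the worst-case order of the coupling factor of MWREK. Under the assumptions listed at the end of this section, we prove

$$
\|\widehat e^{(k+1)}\|\le(1-\gamma^2)^{k/2}\Big(\|\widehat e^{(0)}\|+19L(1+4\gamma^2k)P_0\Big),
\qquad L\le3+\log_2\frac{\|A\|_F^2}{\min_i\|a_i\|^2}.
$$

The value $\gamma=\sigma/\|A\|_F$ is always admissible, and Theorem 2 allows larger values. We also show that the contraction factor, the linear term in $k$ and the logarithm are each necessary in the worst case.

The proof uses three classical ideas. The first is Jones's device of comparing greedy iterates with the one that has the shortest step [13]. The second is Young's estimate of a Stieltjes sum by the variations of two paths [14], which we use at its critical exponent. The third is the dyadic splitting of the Rademacher–Menshov theorem [15], whose sharpness example also guides our lower bound. Related logarithms occur for cyclic iterations on consistent systems [16], [17]. The new step is a variation bound for the greedy row iteration while its right-hand side is moving.

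Section II studies the column iteration, and Section III proves the main theorem. Section IV gives the lower bounds, and Section V concludes the paper.

Throughout, $A$ has rank at least two and no zero rows or columns, $x^{(0)}\in\mathcal R(A^T)$, and $z^{(0)}\in b+\mathcal R(A)$. Arithmetic is exact, and ties are broken arbitrarily. The $i$th coordinate vector is $e_i$. Table I lists our parameters; the first three lines follow [1]. Note that $\chi\ge2$ and $L\ge3$.

**TABLE I. Parameters associated with $A$.**

| | | |
|---|---|---|
| $\eta_1=\min_i\lVert a_i\rVert^2$ | $\eta_3=\min_j\lVert A_j\rVert^2$ | |
| $\theta_1=\lVert A\rVert_F^2$ | $\theta_2=\theta_1-\eta_1$ | $\theta_3=\theta_1-\eta_3$ |
| $\rho_1=1-\sigma^2/\theta_1$ | $\rho_2=1-\sigma^2/\theta_2$ | $\rho_3=1-\sigma^2/\theta_3$ |
| $\nu=\max\{\sigma^2,\eta_1,\eta_3\}$ | $\chi=\theta_1/\nu$ | $L=2+\lceil\log_2\chi\rceil$ |

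## II. The Greedy Orthogonal Projection Method

The column iteration is called the maximum weighted residual orthogonal projection (MWROP) method in [1].

**Algorithm 1** The MWROP method.

**Input:** $A$, $z^{(0)}$, and an iteration number $\ell$. **Output:** $z^{(\ell)}$.

For $k=0,1,\dots,\ell-1$:

1. Choose $j_k$ maximizing $|A_j^Tz^{(k)}|/\|A_j\|$.
2. Compute $z^{(k+1)}$ from (1).

Denote the step length by

$$
c_k=\|z^{(k+1)}-z^{(k)}\|=\max_j\frac{|A_j^Tz^{(k)}|}{\|A_j\|}.
$$

We have $\widetilde e^{(k)}\in\mathcal R(A)$ and, since $A^Tz^*=0$,

$$
\|\widetilde e^{(k+1)}\|^2=\|\widetilde e^{(k)}\|^2-c_k^2.\tag{3}
$$

To describe the rate, we combine the geometric constant of Nutini et al. [12] with the observation, used by Du and Gao [11], that each projection annihilates one residual. Define

$$
\gamma_{\rm col}=\min\Big\{\max_j\frac{|A_j^Tv|}{\|A_j\|}:\ v\in\mathcal R(A),\ \|v\|=1,\ A_l^Tv=0\text{ for some }l\Big\},
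$$

and define $\gamma_{\rm row}$ in the same way with $A^T$ in place of $A$. Every $v$ in this minimum satisfies

$$
\sigma^2\le\|A^Tv\|^2\le\theta_3\max_j\frac{|A_j^Tv|^2}{\|A_j\|^2}.
$$

This and its analogue for rows give

$$
\gamma_{\rm col}^2\ge\sigma^2/\theta_3,\qquad\gamma_{\rm row}^2\ge\sigma^2/\theta_2.\tag{4}
$$

For $k\ge1$, the error $\widetilde e^{(k)}$ is orthogonal to $A_{j_{k-1}}$. Hence (3) yields

$$
P_k\le(1-\gamma_{\rm col}^2)^{(k-1)/2}P_0,\qquad k\ge1.\tag{5}
$$

We also need to know that greedy steps add up almost as orthogonal vectors do. The following statement is a quantitative form of the argument of Jones [13].

*Theorem 1:* For $0\le t<s$, the MWROP iterates satisfy

$$
\|z^{(s)}-z^{(t)}\|^2\le4\sum_{k=t}^{s-1}c_k^2.\tag{6}
$$

*Proof.* Let $u$ minimize $c_k$ over $t\le k<s$, and put $g_k=z^{(k)}-z^{(k+1)}$. This vector is a multiple of a column and has length $c_k$. Therefore $g_k^Tz^{(k)}=c_k^2$ and $|g_k^Tz^{(u)}|\le c_kc_u\le c_k^2$ for $t\le k<s$. It follows that

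$$
\|z^{(k+1)}-z^{(u)}\|^2-\|z^{(k)}-z^{(u)}\|^2=-c_k^2+2g_k^Tz^{(u)}\in[-3c_k^2,\,c_k^2].
$$

Summing on each side of $u$ gives

$$
\|z^{(s)}-z^{(u)}\|^2\le\sum_{k=u}^{s-1}c_k^2,\qquad
\|z^{(u)}-z^{(t)}\|^2\le3\sum_{k=t}^{u-1}c_k^2 .
$$

The triangle and Cauchy–Schwarz inequalities now give (6). □

## III. The Maximum Weighted Residual Extended Kaczmarz Method

The MWREK method of [1] follows each MWROP step by a greedy row step.

**Algorithm 2** The MWREK method.

**Input:** $A$, $b$, $x^{(0)}$, $z^{(0)}$, and an iteration number $\ell$. **Output:** $x^{(\ell)}$.

For $k=0,1,\dots,\ell-1$:

1. Compute $z^{(k+1)}$ as in Algorithm 1.
2. Choose $i_k$ maximizing $|b_i-z_i^{(k+1)}-a_i^Tx^{(k)}|/\|a_i\|$.
3. Compute $x^{(k+1)}$ from (1).

With a parameter $\alpha\in(0,1)$, Theorem 3 of [1] states that, for $k\ge1$,

$$
\|\widehat e^{(k+1)}\|^2\le\bar c\Big(1-\frac{\alpha^2\sigma^2}{\theta_2}\Big)^k\|\widehat e^{(0)}\|^2+\widetilde c_2\rho_1\sum_{l=0}^k\rho_{1,\alpha}^l\rho_2^{k+1-l}\|\widetilde e^{(0)}\|^2.\tag{7}
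$$

Its constants satisfy

$$
\widetilde c_2=\frac{1+\alpha^2}{(1-\alpha)\theta_2},\qquad 0<\rho_{1,\alpha}<1,\qquad \bar c\le\|\widehat e^{(0)}\|^2+\widetilde c_2\|\widetilde e^{(0)}\|^2 .
$$

Two steps of the proof need correction. Formula (10) of [1] bounds $1/\|a_{i_k}\|^2$ by $1/\theta_2$, whereas the valid bound is $1/\eta_1$. In addition, the residual of row $i_{k-1}$ is taken to be zero after $z$ has changed. With both steps corrected, the argument proves

$$
\|\widehat e^{(k+1)}\|^2\le\Big(1-\frac{\alpha^2\sigma^2}{\theta_1}\Big)\|\widehat e^{(k)}\|^2+\frac1{1-\alpha}\Big(\frac{\alpha^2}{\theta_1}+\frac1{\eta_1}\Big)\|\widetilde e^{(k+1)}\|^2.\tag{8}
$$

Iterating (8) over a number of steps of order $\theta_1/\sigma^2$ produces a coupling factor of order $\theta_1/\eta_1$. Section IV shows that (7) itself is false. Our main result replaces both estimates.

*Theorem 2:* Let $A$ have rank at least two and no zero rows or columns, and let $b\in\mathbb R^m$. Choose $\gamma>0$ with

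$$
\frac{\sigma^2}{\theta_1}\le\gamma^2\le\min\Big\{\gamma_{\rm row}^2,\ \gamma_{\rm col}^2,\ \frac12\Big\},
$$

and put $\mu=\sqrt{1-\gamma^2}$. For any $x^{(0)}\in\mathcal R(A^T)$ and $z^{(0)}\in b+\mathcal R(A)$, and all $k\ge0$, the MWREK iterates satisfy

$$
\|x^{(k+1)}-x^*\|\le\mu^k\Big(\|x^{(0)}-x^*\|+19L\,(1+4\gamma^2k)\,\frac{\|z^{(0)}-z^*\|}{\sigma}\Big).\tag{9}
$$

In particular,

$$
\sup_{k\ge0}\|\widehat e^{(k)}\|\le\|\widehat e^{(0)}\|+64LP_0.\tag{10}
$$

The choice $\mu^2=\rho_1$ is always admissible. If the rank is at least three, so is $\mu^2=\max\{\rho_2,\rho_3\}$.

For the proof, we regard the row iteration as following the moving target

$$
w^{(k)}=A^\dagger(b-z^{(k+1)}),\qquad k\ge-1 .
$$

This view is related to the connection between extended Kaczmarz methods and coordinate descent [5], [18]. We have

$$
Aw^{(k)}=b-z^{(k+1)},\qquad w^{(k)}-x^*=-A^\dagger\widetilde e^{(k+1)},\qquad\|w^{(k)}-x^*\|\le P_{k+1}.\tag{11}
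$$

Put $\Delta_k=x^{(k+1)}-x^{(k)}$, $r_k=\|\Delta_k\|$ and $v^{(k)}=x^{(k)}-w^{(k)}$. The selection rule gives $r_k=\max_i|a_i^Tv^{(k)}|/\|a_i\|$, and $\Delta_k$ is a multiple of a row. Hence, for all $k,u\ge0$,

$$
\Delta_k^Tv^{(k)}=-r_k^2,\qquad|\Delta_k^Tv^{(u)}|\le r_kr_u.\tag{12}
$$

For $0\le t\le s$, define nonnegative numbers $S$, $Y$ and $X$ by

$$
S(t,s)^2=\sum_{k=t}^{s-1}r_k^2,\qquad Y(t,s)^2=\frac1{\sigma^2}\sum_{k=t+1}^{s}c_k^2,
$$

$$
X(t,s)^2=\max_{t=t_0<\dots<t_p=s}\ \sum_{l=1}^p\|x^{(t_l)}-x^{(t_{l-1})}\|^2 .
$$

Empty sums are zero. Clearly $S\le X$. The functions $S^2$ and $Y^2$ are additive over adjacent intervals, and $X^2$ is superadditive. By the Cauchy–Schwarz inequality, every partition of $[t,s]$ therefore satisfies

$$
\sum_lX(t_{l-1},t_l)Y(t_{l-1},t_l)\le X(t,s)Y(t,s).\tag{13}
$$

Theorem 1 gives

$$
\|A(w^{(s)}-w^{(t)})\|\le2\sigma Y(t,s),\qquad\|w^{(s)}-w^{(t)}\|\le2Y(t,s).\tag{14}
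$$

The interaction of the two iterations is measured by

$$
J(t,s)=\sum_{k=t}^{s-1}\Delta_k^T(w^{(k)}-w^{(t)}).
$$

The next two lemmas bound $J$ in terms of $X$, and then $X$ in terms of the step lengths.

*Lemma 1:* If $0\le s-t\le\theta_1/(2\sigma^2)$, then

$$
|J(t,s)|\le2(L-1)X(t,s)Y(t,s).
$$

*Proof.* Write $X=X(t,s)$ and $Y=Y(t,s)$, and let $W=\lfloor\nu/\sigma^2\rfloor\ge1$. We show by induction on $l\ge0$ that

$$
s-t\le2^lW\quad\Longrightarrow\quad|J(t,s)|\le2(l+1)XY.\tag{15}
$$

For $l=0$ there are three cases. If $\nu=\sigma^2$, then $s-t\le1$ and $J(t,s)=0$.

If $\nu=\eta_1$, we use $\Delta_k=\pm r_ka_{i_k}/\|a_{i_k}\|$ and (14) to obtain

$$
|J(t,s)|\le\frac{2\sigma Y}{\sqrt{\eta_1}}\sum_{k=t}^{s-1}r_k\le\frac{2\sigma\sqrt W}{\sqrt{\eta_1}}\,S(t,s)Y\le2XY .
$$

If $\nu=\eta_3$, note that $\|A^\dagger A_j\|\le1$, because $A^\dagger A$ is an orthogonal projector. Thus $\|w^{(k)}-w^{(k-1)}\|\le c_k/\sqrt{\eta_3}$. Summation by parts gives

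$$
|J(t,s)|=\Big|\sum_{k=t+1}^{s-1}(x^{(s)}-x^{(k)})^T(w^{(k)}-w^{(k-1)})\Big|\le\frac{\sigma\sqrt W}{\sqrt{\eta_3}}\,XY\le XY .
$$

For $l\ge1$, split $[t,s]$ at a point $u$ into two intervals of length at most $2^{l-1}W$. Then

$$
J(t,s)=J(t,u)+J(u,s)+(x^{(s)}-x^{(u)})^T(w^{(u)}-w^{(t)}).
$$

By the induction hypothesis and (13), the first two terms together have modulus at most $2lXY$. By (14), the last has modulus at most $2XY$. This proves (15).

Finally, $W\ge\nu/(2\sigma^2)$, so $\theta_1/(2\sigma^2)\le\chi W\le2^{L-2}W$. Taking $l=L-2$ in (15) proves the lemma. □

*Lemma 2:* If $0\le s-t\le\theta_1/(2\sigma^2)$, then

$$
X(t,s)\le\sqrt6\,S(t,s)+8L\,Y(t,s).
$$

*Proof.* We may assume $t<s$. Let $u$ minimize $r_k$ over $t\le k<s$. Since $x^{(k)}-x^{(u)}=v^{(k)}-v^{(u)}+w^{(k)}-w^{(u)}$, formula (12) gives

$$
\|x^{(k+1)}-x^{(u)}\|^2-\|x^{(k)}-x^{(u)}\|^2=\big(-r_k^2-2\Delta_k^Tv^{(u)}\big)+2\Delta_k^T(w^{(k)}-w^{(u)}).
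$$

For $t\le k<s$, the first bracket on the right lies in $[-3r_k^2,r_k^2]$. Summing over $u\le k<s$ and applying Lemma 1, we get

$$
\|x^{(s)}-x^{(u)}\|^2\le S(u,s)^2+2J(u,s)\le S(u,s)^2+4LX(u,s)Y(u,s).
$$

Summing over $t\le k<u$ and also using (14), we get

$$
\begin{aligned}
\|x^{(u)}-x^{(t)}\|^2&\le3S(t,u)^2-2J(t,u)+2(x^{(u)}-x^{(t)})^T(w^{(u)}-w^{(t)})\\
&\le3S(t,u)^2+4LX(t,u)Y(t,u).
\end{aligned}
$$

These two estimates and (13) imply

$$
\|x^{(s)}-x^{(t)}\|^2\le6S(t,s)^2+8LX(t,s)Y(t,s).
$$

The same inequality holds on every subinterval. Sum it over a partition attaining $X(t,s)$ and use (13) again. The result is $X^2\le6S^2+8LXY$ on $[t,s]$, and solving this quadratic inequality proves the lemma. □

*Proof of Theorem 2.* Let $K=\lfloor1/(2\gamma^2)\rfloor$. The conditions on $\gamma$ give

$$
1\le K\le\frac{\theta_1}{2\sigma^2},\qquad K\ge\frac1{4\gamma^2},\qquad\mu^{2K}\ge1-K\gamma^2\ge\frac12.\tag{16}
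$$

We first prove that

$$
\|\widehat e^{(s)}\|\le\mu^{s-t}\|\widehat e^{(t)}\|+13LP_t\qquad\text{for }1\le t<s\le t+K.\tag{17}
$$

Fix such $t$ and $s$, and abbreviate

$$
P=P_t,\qquad S=S(t,s),\qquad E=\|\widehat e^{(t)}\|,\qquad D=10LPS+32L^2P^2 .
$$

By (12),

$$
\|\widehat e^{(k+1)}\|^2=\|\widehat e^{(k)}\|^2-r_k^2+2\Delta_k^T(w^{(k)}-x^*).\tag{18}
$$

For $t\le u<s$, we have

$$
\sum_{k=u}^{s-1}\Delta_k^T(w^{(k)}-x^*)=J(u,s)+(x^{(s)}-x^{(u)})^T(w^{(u)}-x^*).
$$

By (3) and (11), both $Y(u,s)$ and $\|w^{(u)}-x^*\|$ are at most $P$. Lemmas 1 and 2 therefore give

$$
\begin{aligned}
2\Big|\sum_{k=u}^{s-1}\Delta_k^T(w^{(k)}-x^*)\Big|&\le(4L-2)P\,X(u,s)\\
&\le(4L-2)P(\sqrt6\,S+8LP)\\
&\le D-4PS-4P^2 .
\end{aligned}\tag{19}
$$

Summing (18) over $t\le k<s$ shows that $S^2\le E^2+D$, that is, $(S-5LP)^2\le E^2+57L^2P^2$. Thus $S\le E+13LP$, and

$$
D\le10LPE+162L^2P^2.\tag{20}
$$

Next we extract the contraction. For $t\le k<s$, the vector $d=x^{(k)}-w^{(k-1)}$ lies in $\mathcal R(A^T)$ and is orthogonal to $a_{i_{k-1}}$. Since $\gamma\le\gamma_{\rm row}$,

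$$
\gamma\|d\|\le\max_i\frac{|a_i^Td|}{\|a_i\|}\le r_k+\|w^{(k)}-w^{(k-1)}\|\le r_k+\frac{c_k}\sigma .
$$

Also $\|d\|\ge\|\widehat e^{(k)}\|-P$ by (11). Put $\zeta_k=\gamma P+c_k/\sigma$. Then

$$
\gamma\|\widehat e^{(k)}\|\le r_k+\zeta_k,\qquad\Big(\sum_{k=t}^{s-1}\zeta_k^2\Big)^{1/2}\le(\gamma\sqrt K+1)P\le2P .
$$

Inserting the first inequality into (18) gives

$$
\|\widehat e^{(k+1)}\|^2\le\mu^2\|\widehat e^{(k)}\|^2+\beta_k,\qquad
\beta_k=2\Delta_k^T(w^{(k)}-x^*)+2r_k\zeta_k+\zeta_k^2 .
$$

By (19) and the Cauchy–Schwarz inequality, every tail sum $\sum_{k=u}^{s-1}\beta_k$ with $t\le u<s$ is at most $D$. The weights $\mu^{2(s-1-k)}$ increase with $k$ to the value one, so $\sum_{k=t}^{s-1}\mu^{2(s-1-k)}\beta_k$ is a convex combination of these tail sums. Consequently,

$$
\|\widehat e^{(s)}\|^2\le\mu^{2(s-t)}E^2+D\le(\mu^{s-t}E+13LP)^2,
$$

where the last step uses (20) and $\mu^{s-t}\ge1/\sqrt2$. This proves (17).

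Now put $N_k=\|\widehat e^{(k)}\|/\mu^{k-1}$ for $k\ge1$. By (5), (16) and (17),

$$
N_s\le N_t+13\sqrt2\,LP_0\qquad\text{for }1\le t<s\le t+K .
$$

If $\Pi$ is the orthogonal projector onto the span of $a_{i_0}$, then $\widehat e^{(1)}=(I-\Pi)\widehat e^{(0)}+\Pi(w^{(0)}-x^*)$. Hence $N_1\le\|\widehat e^{(0)}\|+P_0$. The interval $[1,k+1]$ can be split into $\lceil k/K\rceil\le1+4\gamma^2k$ intervals of length at most $K$. Therefore

$$
N_{k+1}\le\|\widehat e^{(0)}\|+P_0+13\sqrt2\,L(1+4\gamma^2k)P_0,
$$

which implies (9) because $L\ge3$.

Estimate (10) follows from $\mu^k\le\exp(-\gamma^2k/2)$ and

$$
19\max_{y\ge0}(1+4y)\exp(-y/2)=152\exp(-7/8)<64 .
$$

It remains to check the two choices of $\mu$. Since $\theta_1\ge2\sigma^2$, formula (4) shows that $\gamma^2=\sigma^2/\theta_1$ is admissible. If the rank is at least three, then $\theta_2,\theta_3\ge2\theta_1/3\ge2\sigma^2$, so $\gamma^2=\sigma^2/\max\{\theta_2,\theta_3\}$ is admissible as well. □

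*Remark 1:* Theorem 2 improves (8) in two ways. The coupling factor falls from order $\theta_1/\eta_1$ to order $\log^2\chi$, where $\chi\le\theta_1/\eta_1$. The loss $\alpha^2$ in the contraction factor also disappears, along with the constant $1/(1-\alpha)$. If the columns have equal norms, then $\chi\le n$, whatever the number of rows and the condition number.

*Remark 2:* Let $0<\varepsilon<1$ and $\lambda=\ln(19L/\varepsilon)$, so that $\lambda>4$. Substitution in (9) shows that $\|\widehat e^{(k+1)}\|\le\varepsilon(\|\widehat e^{(0)}\|+P_0)$ whenever

$$
k\ge\frac2{\gamma^2}\big(\lambda+\ln(20\lambda)\big).
$$

At fixed accuracy this is $O\big((\theta_1/\sigma^2)\log L\big)$ iterations. For fixed $\alpha$, the recursion (8) gives $O\big((\theta_1/\sigma^2)\log(\theta_1/\eta_1)\big)$.

*Remark 3:* The improvement cannot be obtained from the decay of the column error alone. Take $A=I_N$ with $N\ge2$ and $x^{(0)}=x^*$. Feed the row step with the artificial targets $w^{(k)}=x^*+\tau_ke_{k+1}$, where $1/4\le\tau_0<\dots<\tau_{N-1}\le1/2$. These satisfy $\|A(w^{(k)}-x^*)\|^2\le\rho_1^{k+1}$. Nevertheless, step $k$ selects row $k+1$, so $\|\widehat e^{(N)}\|^2\ge N/16$. Theorem 1 is what excludes such targets.

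## IV. Examples and Lower Bounds

The examples in this section are exact constructions rather than numerical experiments. Both start from $x^{(0)}=0$ and $z^{(0)}=b$.

*Example 1:* This example shows that the contraction factor and the linear term in (9) are attained. Let $\pi/8\le\omega<\pi/4$, $p=\cos\omega$, $q=\sin\omega$, and

$$
A=\begin{bmatrix}p&q\\q&p\end{bmatrix}.
$$

Then $\sigma=p-q$, $L=3$, and $\gamma_{\rm row}=\gamma_{\rm col}=p^2-q^2$. We take $\gamma=p^2-q^2$, so that $\mu=2pq$.

Put $y_k=(-q,p)^T$ for even $k$ and $y_k=(-p,q)^T$ for odd $k$, and let $b=y_0$. The column steps alternate and give $z^{(k)}=\mu^ky_k$. Hence $w^{(k)}-w^{(k-1)}$ equals $\gamma\mu^ke_2$ for even $k$ and $-\gamma\mu^ke_1$ for odd $k$.

Suppose that $x^{(k)}-w^{(k-1)}=-\delta_ky_k$ with $\delta_k\ge0$, as holds for $k=0$ with $\delta_0=0$. The row orthogonal to $y_k$ then has absolute residual $q\gamma\mu^k$. The other row has the larger absolute residual $\gamma\delta_k+p\gamma\mu^k$ and is selected. The projection gives the same relation at step $k+1$, with $\delta_{k+1}=\mu\delta_k+q\gamma\mu^k$. Thus $\delta_{k+1}=(k+1)q\gamma\mu^k$.

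Since $P_0=1/\sigma$ and $q\gamma=\frac q{p+q}\gamma^2P_0\ge\gamma^2P_0/4$, formula (11) yields

$$
\|\widehat e^{(k+1)}\|\ge\mu^k\Big(\frac{\gamma^2k}4-1\Big)P_0 .
$$

Here $\|\widehat e^{(0)}\|\le P_0$. So (9) is attained up to an absolute constant for every $k\ge8/\gamma^2$.

*Example 2:* The logarithm is needed even when the condition number is one. The construction adapts the Hilbert-matrix example for the Rademacher–Menshov inequality [15], so that both greedy rules are forced to follow it.

*Theorem 3:* For every $N\ge1024$ there are a matrix $A\in\mathbb R^{2N\times N}$, with orthonormal columns and equal row norms, and a vector $b\notin\mathcal R(A)$ with the following properties. We have $\chi=N$ and, for $x^{(0)}=0$ and $z^{(0)}=b$, $\|\widehat e^{(0)}\|=P_0=\|x^*\|>0$. At step $h=\lfloor\sqrt N/16\rfloor$, regardless of how ties are broken, MWREK satisfies

$$
\|x^{(h)}-x^*\|\ge\Big(\frac{\ln N}{30}-2\Big)\|x^*\|.\tag{21}
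$$

*Proof.* Let $H_d=\sum_{l=1}^d1/l$, with $H_0=0$. Define vectors in $\mathbb R^h$ by $f^{(0)}=0$ and

$$
f_i^{(t)}=H_h-H_{|i-t|},\qquad1\le i,t\le h .
$$

Put $\xi_1=2\sqrt h$ and $\xi_t=1+1/t$ for $2\le t\le h$. Let $B\in\mathbb R^{h\times h}$ have the columns $(f^{(t)}-f^{(t-1)})/(6\xi_t)$.

We first check that $\|B\|_2<1$. For the first column,

$$
\|f^{(1)}\|^2=\sum_{l,l'=1}^h\frac{\min\{l,l'\}}{ll'}=2h-H_h\le2h .
$$

For $t\ge2$ and $d=i-t$, the $i$th entry of $f^{(t)}-f^{(t-1)}$ is $1/(d+1)$ if $d\ge0$ and $1/d$ if $d<0$. Hilbert's inequality [19] says that a matrix with entries $1/(i-t)$ for $i\ne t$, and zero for $i=t$, has norm at most $\pi$. Our entries differ from these by a Toeplitz matrix whose diagonals have absolute sum at most $1+\sum_{d\ge1}1/(d(d+1))=2$. Since $\xi_t\ge1$, we obtain

$$
\|6B\|_2^2\le\tfrac12+(\pi+2)^2<36 .
$$

Let $M=225h$, so that $h+Mh\le N$. Stack $B$, then $M$ copies of $M^{-1/2}(I_h-B^TB)^{1/2}$, and then enough zero rows to obtain an $N\times h$ matrix. Its columns are orthonormal. Complete them to an orthogonal matrix $U\in\mathbb R^{N\times N}$, and set

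$$
A=\frac1{\sqrt2}\begin{bmatrix}U\\U\end{bmatrix},\qquad x^*=(\xi_1,\dots,\xi_h,0,\dots,0)^T,\qquad b=Ax^*+\begin{bmatrix}e_1\\-e_1\end{bmatrix}.
$$

The last vector is orthogonal to $\mathcal R(A)$, so the system is inconsistent and $x^*=A^\dagger b$. Moreover $\sigma=1$, $\chi=N$, and $\|x^*\|\le\frac52\sqrt h$.

The columns of $A$ are orthonormal and $\xi_1>\dots>\xi_h>0$. Hence the column steps select $1,\dots,h$ in this order, and

$$
w^{(t-1)}=(\xi_1,\dots,\xi_t,0,\dots,0)^T,\qquad1\le t\le h .
$$

The first $h$ entries of $Uw^{(t-1)}$ form the vector $f^{(t)}/6$. Every other entry has modulus at most $\|x^*\|/\sqrt M\le1/6$.

Row step $k$ finds the entry of $U(w^{(k)}-x^{(k)})$ with the largest modulus, and replaces that entry of $Ux^{(k)}$ by the corresponding entry of $Uw^{(k)}$. The two copies of a row give the same update. We claim that

$$
Ux^{(t)}=\frac{H_h}6(e_1+\dots+e_t),\qquad0\le t\le h .
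$$

This holds for $t=0$. If it holds for $t-1$, then

$$
6\,\big|\big(U(w^{(t-1)}-x^{(t-1)})\big)_i\big|=
\begin{cases}H_{t-i},&i<t,\\H_h,&i=t,\\H_h-H_{i-t},&t<i\le h,\end{cases}
$$

and this quantity is at most $1$ for $i>h$. Since $h\ge2$, the unique maximum is at $i=t$, which proves the claim.

It follows that $\|x^{(h)}\|=\sqrt h\,H_h/6\ge H_h\|x^*\|/15$. Finally, $H_h\ge\ln(h+1)\ge\frac12\ln N-\ln16$, and the triangle inequality gives (21). □

*Remark 4:* By (10) and (21), the supremum of $\|\widehat e^{(k)}\|/(\|\widehat e^{(0)}\|+P_0)$ over all $k$ and all admissible problems with $\chi\le N$ is $\Theta(\log N)$ as $N\to\infty$.

Theorem 3 also disproves (7). Rescale $b$ so that $\|x^*\|=1$, and note that $\theta_2=N-1/2$. For fixed $\alpha$, the right-hand side of (7) at $k+1=h$ is at most $1+(h+1)\widetilde c_2$, which tends to one. The left-hand side grows at least like a constant multiple of $\log^2N$.

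## V. Conclusions

For matrices of rank at least two without zero rows or columns, and for the usual initial guesses, we have proved a linear convergence bound for MWREK with a coupling factor of order $\log^2\chi$. The earlier argument, once corrected, gives order $\|A\|_F^2/\min_i\|a_i\|^2$ and a larger contraction factor. The improvement comes from controlling the quadratic variation of both greedy iterations.

The examples show that the contraction factor, the linear term in $k$ and the logarithm are separately necessary. We have not shown that the product of the last two is necessary. The absolute constants are not optimized, so the gain in the coupling factor concerns its order of growth.
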